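# Reinforcement Learning in an Observable POMDP Connected to an Observable LQG

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable tabular POMDPs and observable Linear-Quadratic-Gaussian (LQG) systems can each be learned from polynomially many episodes. We ask whether this remains true when they are connected in series, so that the hidden state of the POMDP adds a drift to the linear system. It does not, and we determine the cost. Let $n$ bound all sizes, conditioning parameters, the horizon and the inverse accuracy. Let $\rho$ be the ratio of the sensor noise level to the process noise level. For every $\rho$ between a constant and $n^{1/20}$, competing with the globally optimal policy takes $n^{\Theta(\sqrt\rho)}$ episodes. The lower bound holds even when the linear system is a known scalar integrator. The upper bound holds in every dimension, with no separation, mixing or reachability condition. If the emission matrix of the POMDP is known, polynomially many episodes suffice for every $\rho$.

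## 1 Introduction

Finite POMDPs and LQG systems are the two basic models of control under partial observation. Both are statistically tractable when the sensor has full column rank. Uehara, Sekhari, Lee, Kallus and Sun [USL+22] gave a common explanation: inverting the sensor produces *link functions*, observable stand-ins for functions of the latent state. One algorithm then handles either model.

Many systems contain both kinds of state. A hidden regime, such as a fault or a maneuver, has its own noisy indicator and also pushes on a noisily measured continuous state. This suggests the following question:

> *If an observable tabular POMDP drives an observable LQG, is the combined system still learnable?*

We call the combined system a *cascade*, and we settle its sample complexity up to a constant factor in the exponent (Table 1).

**Hardness.** Cascades can require $n^{\Omega(\sqrt\rho)}$ episodes. At $\rho=n^{1/20}$ this is $\exp(n^{\Omega(1)})$, although both components have polynomially bounded parameters. Hence no condition that implies polynomial learnability can cover both models and be closed under series connection.

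**A matching algorithm.** We learn every cascade from $n^{O(\sqrt\rho)}$ episodes. The exponent does not depend on the dimension or the number of hidden states. Link functions on a window of $K$ steps cost $n^{O(K)}$, and the deconvolution that remains costs $n^{O(\rho/K)}$. The square root balances these two costs.

**Known emissions.** When the discrete emission matrix is known, $n^{O(1)}$ episodes suffice. For the POMDP alone this knowledge is worth at most a polynomial factor. In a cascade it can be worth an exponential one.

| Model | Episodes against the global optimum | Source |
|---|---|---|
| Observable tabular POMDP | $n^{O(1)}$ | [JKKL20, LCSJ22] |
| Observable LQG | $n^{O(1)}$ | [USL+22] |
| Cascade | $n^{\Theta(\sqrt\rho)}$ | Theorems 1 and 3 |
| Cascade with known emission matrix | $n^{O(1)}$ | Theorem 2 |

*Table 1. Sample complexity of the two components and of their cascade.*

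### 1.1 Related Works

**Online RL under partial observability.** The Hilbert space embedding model of [USL+22] includes both components. Its guarantee is relative to policies that preserve a fixed feature space. The later frameworks of [CBM22, LNSJ23] reach the global optimum for well-conditioned systems of low rank. Cascades generally have infinite rank, and their optimal policies are nonlinear. We know of no earlier PAC bounds for them. Our telescoping argument follows the observable operator method [HKZ12, JKKL20]. Randomizing actions on a past and a future window is taken from [USL+22].

**Switching and mixed linear systems.** The guarantees of [SDT+21] for Markov jump systems use observed modes and states. In [BLMY23] both are hidden, but the mode is fixed within an episode, and the goal is identification under a non-degeneracy condition. Our modes are hidden and controlled, and their parameters need not be identifiable.

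**Lower bounds.** Hidden combination locks appear in [KAL16], and moment matching is used for latent MDPs in [KECM21]. The exponential bounds of [CWX+23] concern multi-step observability, and [LTM+26] gives offline lower bounds for a single LQG. Our lock uses the classical fact that the even and odd parts of a binomial law are hard to distinguish after smoothing. We keep them indistinguishable in the presence of a full-rank sensor.

**Deconvolution.** The use of the three-lines theorem to control a statistical inverse problem is borrowed from work such as [PW19]. The inequalities of [JG26, LM26] compare divergences between Gaussian mixtures at one noise level. We need to compare two noise levels.

### 1.2 Organization

Section 2 defines cascades, and Section 3 develops the tools for comparing two of them. Section 4 gives the algorithm and its guarantees. Section 5 gives the lower bound. Proofs are in the Appendix.

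## 2 Preliminary

A cascade has horizon $H\ge2$, a hidden mode $s_h\in\mathcal S$ and a hidden vector $x_h\in\mathbb R^d$. At step $h$ the agent sees $y_h\in\mathcal Y$ and $o_h\in\mathbb R^d$. It then chooses $a_h\in\mathcal A$ and $u_h$ in the unit ball of $\mathbb R^{d_u}$. The dynamics are

$$
\begin{aligned}
&s_1\sim\mu, && y_h\sim\mathbb O(\cdot\mid s_h), && s_{h+1}\sim\mathbb T(\cdot\mid s_h,a_h),\\
&x_1=w_0, && o_h=x_h+v_h, && x_{h+1}=Ax_h+Bu_h+c(s_h,a_h)+w_h,
\end{aligned}
$$

with independent noises $w_h\sim\mathcal N(0,W)$ and $v_h\sim\mathcal N(0,V)$. We call $(A,B,W,V)$ the *linear part*.

The reward is $r(y_h,a_h)-o_h^\top Qo_h-u_h^\top Ru_h$, where $r\in[0,1]$ and $Q,R\succeq0$. Using $x_h$ in place of $o_h$ would shift all policy values by the same constant. Policies may use the entire history. We write $P^\pi_\theta$ for the law of the observed trajectory in model $\theta$, and $J_\theta(\pi)$ for the expected total reward.

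**Definition 1 (Observable cascades).** For an integer $n\ge2$ and $\rho\ge1$, the class $\mathfrak M(n,\rho)$ consists of the cascades with the following properties.

1. *Size.* The quantities $|\mathcal S|,|\mathcal Y|,|\mathcal A|,d,d_u,H,\|B\|,\|Q\|,\|R\|,\|c(s,a)\|$ are at most $n$. The eigenvalues of $W$ and $V$ lie in $[1/n,n]$.
2. *Observability.* The matrix $\mathbb O$ has a left inverse $G$ with induced norm $\|G\|_1\le n$.
3. *Stability.* $\|A\|\le1$.
4. *Noise ratio.* $\lambda_{\max}(V)/\sqrt{\lambda_{\min}(V)\lambda_{\min}(W)}\le\rho$.

For $V=\sigma_v^2I$ and $W=\sigma_w^2I$, the last condition reads $\sigma_v/\sigma_w\le\rho$.

**The learning problem.** The learner knows $n,\rho,H$, the spaces, the reward function and $V$. It does not know $\mu,\mathbb T,\mathbb O,c,A,B,W$. It must return a *$1/n$-optimal* policy, meaning $J_\theta(\hat\pi)\ge\sup_\pi J_\theta(\pi)-1/n$. Accuracy $\epsilon$ is obtained by taking $n\ge1/\epsilon$.

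**Additional notation.** The letter $C$ denotes absolute constants. For the true model $\theta$, let $d_h^\pi(s)$ be the probability that $s_h=s$ under $\pi$. We add a dummy mode $s_0$ with $d_0^\pi(s_0)=1$ and $\mathbb T(\cdot\mid s_0,a)=\mu$.

The policy $\pi\circ t$ follows $\pi$ before step $t$. From step $t$ on, it independently draws each $a_h$ uniformly from $\mathcal A$ and each $u_h$ uniformly from the signed coordinate vectors. A model $\theta'$ is *$\eta$-consistent on $\pi$* if $\|P_\theta^{\pi\circ t}-P_{\theta'}^{\pi\circ t}\|_1\le\eta$ for all $t\in[H]$.

For a signed measure $\nu$ on a finite set times $\mathbb R^d$, let $\|\nu\|_\Sigma$ be the $L^1$ norm of $\nu*\mathcal N(0,\Sigma)$. This norm does not increase when $\Sigma$ increases.

## 3 Link Operators for Cascades

In this section $\theta,\theta'\in\mathfrak M(n,\rho)$ have the same linear part. Primes mark objects belonging to $\theta'$.

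### 3.1 The Resolution of a Trajectory

Define the residuals $e_0=o_1$ and $e_i=o_{i+1}-Ao_i-Bu_i$ for $1\le i<H$. Then

$$e_0=\xi_0:=w_0+v_1,\qquad e_i=c(s_i,a_i)+\xi_i,\qquad \xi_i:=w_i+v_{i+1}-Av_i .$$

The Gaussian vector $\xi$ has the same law under every policy. Let $\varphi$ be its density and $\Omega$ its inverse covariance, viewed as a block matrix.

Fix $1\le h<H$. Put $\Sigma_h=(\Omega_{hh})^{-1}$, $\Phi_i=\Sigma_h\Omega_{hi}$ and $\Phi_H=0$. Then $\Phi_h=I$ and $Z=\sum_i\Phi_i\xi_i\sim\mathcal N(0,\Sigma_h)$. Let $z^{(h)}$ be the vector with $z$ in block $h$ and zeros elsewhere. We have

$$\frac{\varphi(\xi-z^{(h)})}{\varphi(\xi)}=\exp\Big(z^\top\Sigma_h^{-1}Z-\tfrac12z^\top\Sigma_h^{-1}z\Big).$$

Hence every finite signed measure $\nu$ on $\mathbb R^d$ satisfies

$$\mathbb E\Big|\int\frac{\varphi(\xi-z^{(h)})}{\varphi(\xi)}\,\nu(dz)\Big|=\|\nu\|_{\Sigma_h}.\tag{1}$$

Thus $\Sigma_h$ is the resolution at which a whole trajectory sees the drift of step $h$. The next lemma bounds the loss from using a short window.

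**Lemma 1 (Tapering).** For $\chi_0,\dots,\chi_H\in[0,1]$,
$$\operatorname{Cov}\Big(\sum_{i<H}\chi_i\Phi_i\xi_i\Big)\preceq2\Big(1+\rho\sum_{i=1}^H(\chi_i-\chi_{i-1})^2\Big)\Sigma_h .$$

### 3.2 The One-step Discrepancy

**Definition 2 (Link operators).** A link operator is a finite matrix $U$ whose entries are finitely supported signed measures on $\mathbb R^d$. It acts by $(U\nu)(j,\cdot)=\sum_iU(j\mid i)*\nu(i,\cdot)$ and leaves other discrete coordinates unchanged. Its norm is $\|U\|=\max_i\sum_j\|U(j\mid i)\|_1$.

We have $\|U\nu\|_\Sigma\le\|U\|\,\|\nu\|_\Sigma$, and operators acting on different coordinates commute. Ordinary matrices and vectors are regarded as supported at $0\in\mathbb R^d$.

One step of the POMDP is the operator
$$M_a(y,s'\mid s)=\mathbb O(y\mid s)\,\mathbb T(s'\mid s,a)\,\delta_{c(s,a)}.$$
The matrix $\Lambda=G'\mathbb O$ translates modes of $\theta$ into signed combinations of modes of $\theta'$. With $b=\mathbb T(\cdot\mid s,a)$, define
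$$D_{s,a,a'}=\mathbb OM_{a'}b-\mathbb O'M'_{a'}\Lambda b,$$
where the outer emission matrices act on the next mode. This is a signed measure on $\mathcal Y^2\times\mathbb R^d$ with $L^1$ norm at most $2n$. Each fiber has at most $2n$ atoms.

**Lemma 2 (Simulation).** Let $\mathcal K_0=\{s_0\}$, and let $\mathcal K_h\subseteq\mathcal S$ be arbitrary for $h\ge1$. Every policy $\pi$ satisfies
$$\|P_\theta^\pi-P_{\theta'}^\pi\|_1\le n\|\mathbb O\mu-\mathbb O'\mu'\|_1+n\sum_{h=1}^{H-1}\sum_{s\in\mathcal K_{h-1}}\sum_{a,a'}\|D_{s,a,a'}\|_{\Sigma_h}+2n\sum_{h=1}^{H-2}\sum_{s\notin\mathcal K_h}d_h^\pi(s).$$

### 3.3 Controlling the Discrepancy from Data

**Lemma 3 (Windows).** Let $K\ge1$ be an integer and $\kappa=2+10\rho/K$. If $\theta'$ is $\eta$-consistent on $\pi$, then for all $1\le h<H$ and all $s,a,a'$,
$$d_{h-1}^\pi(s)\,\|D_{s,a,a'}\|_{\kappa\Sigma_h}\le n^{CK}\eta .$$

The difficulty is that a low-noise statistic must have slowly varying weights, so it mixes the drifts of many steps. The two models also disagree on how to remove the unwanted drifts. The proof changes the weights in $K$ small increments. Each increment uses the links of $\theta$ on the past and those of $\theta'$ on the future, so the errors add rather than multiply.

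It remains to pass from $\kappa\Sigma_h$ to $\Sigma_h$.

**Lemma 4 (Deconvolution).** Let $\nu$ be a signed measure on $\mathbb R^d$ with at most $k$ atoms and $\|\nu\|_1\le1$. For $\Sigma\succ0$, $\kappa\ge1$ and $\zeta\in(0,1)$,
$$\|\nu\|_\Sigma\le\zeta+k(k/\zeta)^4\,\|\nu\|_{\kappa\Sigma}^{1/(\pi\kappa)} .$$

## 4 Algorithm and Complexity

### 4.1 Algorithm

**Algorithm 1.** The input is a tolerance $\eta$. Choose any policy $\pi^0$. For $j=0,\dots,n^2$:

1. For each $t\in[H]$, run $\pi^j\circ t$ and compute an estimate $\hat P_{j,t}$ of its trajectory law with $L^1$ error at most $\eta/2$.
2. Keep the models $\theta'\in\mathfrak M(n,\rho)$ with $\|P_{\theta'}^{\pi^i\circ t}-\hat P_{i,t}\|_1\le\eta/2$ for all $i\le j$ and all $t$.
3. Choose a kept model $\theta^{j+1}$ and a policy $\pi^{j+1}$ that maximize $J_{\theta'}(\pi)$ to within $1/(4n)$.

Finally, estimate the value of each $\pi^j$ to within $1/(4n)$ and return the best.

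Step 1 uses minimum-distance estimation over a finite net, as described in Appendix B.

### 4.2 Sample Complexity

**Theorem 1 (PAC guarantee).** For every $\theta\in\mathfrak M(n,\rho)$, Algorithm 1 with a suitable $\eta=n^{-\Theta(\sqrt\rho)}$ returns a $1/n$-optimal policy with probability at least $1-\delta$. It uses at most
$$n^{C\sqrt\rho}\ln(2/\delta)\quad\text{episodes.}$$

**Theorem 2 (Known emissions).** Suppose $\mathbb O$ is known, and restrict Algorithm 1 to models with this emission matrix. With a suitable $\eta=n^{-\Theta(1)}$, the same guarantee holds using $n^C\ln(2/\delta)$ episodes, for every $\rho$.

**Remark 1 (Unknown $V$).** If $H\ge3$ and all models satisfy $\|A^{-1}\|\le n$, both theorems also hold with $V$ unknown. Only Lemma 5(b) changes, as noted in its proof.

## 5 Lower Bound

**Theorem 3 (Hardness).** There are constants $\rho_0,c_0>0$ such that the following holds whenever $\rho_0\le\rho\le n^{1/20}$. Any learner that returns a $1/n$-optimal policy with probability at least $2/3$ on every model in $\mathfrak M(n,\rho)$ needs
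$$n^{c_0\sqrt\rho}\quad\text{episodes.}$$
This holds even if it is known that $d=1$, $A=W=1$, $V=\rho^2$ and $B=Q=R=0$.

In the construction, the POMDP sends about $\sqrt\rho$ random integers to the integrator. If the agent plays a secret action sequence, the parity of their sum equals a hidden bit that must be guessed at the end. Any wrong action randomizes this parity.

Averaging $\rho$ readings afterwards gives a noticeable correlation with the parity of the total. The partial sums last too briefly for their parities to be read. The discrete sensor has full rank on either parity class, but it is band-limited, so it also fails to reveal which class is in use.

## 6 Summary

Connecting the two standard observable models in series destroys polynomial learnability. The sample complexity is $n^{\Theta(\sqrt\rho)}$, and it returns to polynomial when the discrete sensor is known. The guarantees are statistical, and we make no claim of computational efficiency. We leave open the constant in the exponent, and the upper bound when $A$ and $B$ also depend on the mode.

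## References

- [BLMY23] A. Bakshi, A. Liu, A. Moitra, M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538.
- [CBM22] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability. arXiv:2209.14990.
- [CWX+23] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.
- [JG26] J. Jung, C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
- [JKKL20] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
- [KAL16] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
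- [KECM21] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.
- [LCSJ22] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- [LM26] J. Lee, C. Ma. Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.
- [LNSJ23] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE. STOC, 2023.
- [LTM+26] B. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442.
- [PW19] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- [SDT+21] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, S. Oymak. Identification and adaptive control of Markov jump systems. arXiv:2111.07018.
- [USL+22] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

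## A Supplement for Section 3

### A.1 Proof of Lemma 1

For any matrices $F_0,\dots,F_{H-1}$, with $F_H=0$,
$$\operatorname{Cov}\Big(\sum_iF_i\xi_i\Big)=\sum_{i=0}^{H-1}F_iWF_i^\top+\sum_{i=1}^H(F_{i-1}-F_iA)V(F_{i-1}-F_iA)^\top.\tag{2}$$

Fix $z\in\mathbb R^d$. Put $p_i=\Phi_i^\top z$ and $q_i=p_{i-1}-A^\top p_i$. Stability gives $\|p_{i-1}\|-\|p_i\|\le\|q_i\|$. Since $p_H=0$, telescoping and Cauchy–Schwarz give
$$\|p_j\|^2\le\sum_i\|q_i\|\big(\|p_{i-1}\|+\|p_i\|\big)\le2\Big(\sum_i\|p_i\|^2\sum_i\|q_i\|^2\Big)^{1/2}\le\frac{z^\top\Sigma_hz}{\sqrt{\lambda_{\min}(W)\lambda_{\min}(V)}}.$$
The last step uses AM–GM and (2) with $F=\Phi$. Therefore $\Phi_jV\Phi_j^\top\preceq\rho\Sigma_h$ for every $j$.

Now apply (2) to $F_i=\chi_i\Phi_i$, writing
$$F_{i-1}-F_iA=\chi_i(\Phi_{i-1}-\Phi_iA)+(\chi_{i-1}-\chi_i)\Phi_{i-1}.$$
The inequality $(X+Y)V(X+Y)^\top\preceq2XVX^\top+2YVY^\top$ finishes the proof. ∎

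### A.2 Proof of Lemma 2

By conditioning on its random seed, we may assume that $\pi$ is deterministic. The trajectory, including all actions, is then a function of $(y,e)$.

**Hybrid laws.** For $h<H$, define a signed law $P^h$ as follows. Follow $\theta$ until $s_h$ is drawn, replace this mode using the signed weights $\Lambda(\cdot\mid s_h)$, and follow $\theta'$ from then on. Put $P^H=P_\theta^\pi$. Since $\Lambda\mu-\mu'=G'(\mathbb O\mu-\mathbb O'\mu')$, the first term of the lemma bounds $\|P^1-P_{\theta'}^\pi\|_1$.

Split $P^{h+1}-P^h$ according to $s_{h-1}$. Because $\|\Lambda\|_1\le n$, the part with $s_{h-1}\notin\mathcal K_{h-1}$ has norm at most $2n\sum_{s\notin\mathcal K_{h-1}}d_{h-1}^\pi(s)$.

**The remaining parts.** Fix $(s_{h-1},a_{h-1},a_h)=(s,a,a')$, and suppose $h\le H-2$. Both hybrids use $\theta$ before step $h$ and $\theta'$ after it. Their weights on the triple ($y_h$, next mode, drift) differ by
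$$\nu=\Lambda M_{a'}b-M'_{a'}\Lambda b=G'D_{s,a,a'} .$$

Fix also $y_h=y$ and the next mode $s'$. Consider the auxiliary process that follows $\theta$ before step $h$, is forced to use $y$, $s'$ and drift zero at step $h$, and follows $\theta'$ afterwards. This is a probability law, and its noise vector $\xi$ has density $\varphi$.

For fixed observations and fixed modes at the other steps, inserting a drift $z$ multiplies the density by $\varphi(\xi-z^{(h)})/\varphi(\xi)$. Dropping the indicator of $(s,a,a')$ and applying (1), this piece of $P^{h+1}-P^h$ has norm at most $\|\nu(y,s',\cdot)\|_{\Sigma_h}$. The sum over $(y,s')$ is at most $n\|D_{s,a,a'}\|_{\Sigma_h}$.

For $h=H-1$, use the same argument with $y_H$ in place of $s'$ and $\nu=D_{s,a,a'}$. Summing over $h,s,a,a'$ proves the lemma. ∎

### A.3 Proof of Lemma 3

All norms of measures in this proof are $\|\cdot\|_{\kappa\Sigma_h}$.

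**First step: fixing the window.** Let $t_0=\max(1,h-K)$ and $t_1=\min(H,h+K)$. Run $\pi\circ t_0$ and condition on a sequence $a_{t_0:t_1}$ with $a_h=a'$ and, if $h\ge2$, $a_{h-1}=a$.

The probability $d_{h-1}^\pi(s)$ is at most the sum, over forced sequences $a_{t_0:h-2}$, of the probability of reaching $s$ under that sequence. So we can choose these earlier actions to make the conditional probability $p$ of $s_{h-1}=s$ satisfy
$$p\ge n^{-K}d_{h-1}^\pi(s).$$
The two conditional trajectory laws are within $\eta_1=n^{2K+1}\eta$ in $L^1$.

**Second step: what the data control.** Put $\lambda_i=(1-|i-h|/K)_+$ and $z_i=\lambda_i\Phi_ic(s_i,a_i)$. Fix a cut $t\in\{h,h+1\}$. For $\alpha,\beta\in[0,1]$, define two objects:

- $X(\alpha)$ is the law of $\big(y_{t_0:t-1},\,s_t,\,\alpha\sum_{t_0\le i<t}z_i\big)$.
- $F(\beta)$ is the link operator sending $s_t$ to the conditional law of $\big(y_{t:t_1},\,\beta\sum_{t\le i\le t_1}z_i\big)$.

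Suppose $|\alpha-\beta|\le1/K$. Take $\chi_i=\alpha\lambda_i$ for $i<t$ and $\chi_i=\beta\lambda_i$ for $i\ge t$. Then $\sum_i(\chi_i-\chi_{i-1})^2\le5/K$. By Lemma 1, the noise in the observable statistic $\sum_i\chi_i\Phi_ie_i$ has covariance at most $\kappa\Sigma_h$.

This noise is independent of the modes and discrete observations in the window. Indeed, either $t_0=1$ and the policy is open-loop, or the noise involves only $w_i,v_i$ with $i>t_0$. Its law is the same in both models. Data processing now gives
$$\|F(\beta)X(\alpha)-F'(\beta)X'(\alpha)\|\le\eta_1\qquad\text{whenever }|\alpha-\beta|\le1/K.\tag{3}$$

**Third step: links on both sides.** Define $U(\alpha)$ on $y_{t_0:t-1}$ by applying $G$ to each coordinate, shifting by $(1-\alpha)\sum_{t_0\le i<t}z_i$, and applying $\mathbb O$ to each coordinate. For $\alpha=1$, take the identity instead. Emissions are conditionally independent given the modes, and $G\mathbb O=I$. Hence
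$$U(\alpha)X(\alpha)=X(1),\qquad\|U(\alpha)\|\le n^{K+1}.$$

Similarly, $F'(\beta)$ has a left inverse of norm at most $n^{K+1}$. It applies $G'$ to each of $y_{t:t_1}$, shifts by $-\beta\sum_{t\le i\le t_1}z_i'$, and keeps only $s_t$.

Put $Y(\alpha)=U(\alpha)X'(\alpha)$, so that $Y(1)=X'(1)$. The operator $U(\alpha)$ commutes with $F$ and $F'$. Applying it to (3) gives
$$\|F(\beta)X(1)-F'(\beta)Y(\alpha)\|\le n^{K+1}\eta_1\qquad\text{whenever }|\alpha-\beta|\le1/K.\tag{4}$$

The first term in (4) does not depend on $\alpha$. Use (4) at $\alpha=\beta$ and at $\alpha=\beta+1/K$, subtract, and apply the left inverse of $F'(\beta)$. This gives
$$\|Y(\beta+1/K)-Y(\beta)\|\le2n^{2K+2}\eta_1 .$$
Summing over $\beta=0,1/K,\dots,1-1/K$ yields $\|X'(1)-Y(0)\|\le2Kn^{2K+2}\eta_1$.

Also, (4) at $\alpha=\beta=0$, with $y_{t+1:t_1}$ summed out, gives $\|\mathbb OX(1)-\mathbb O'Y(0)\|\le n^{K+1}\eta_1$. Writing $X_t$ for $X(1)$ at cut $t$, we conclude that
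$$\|\mathbb OX_t-\mathbb O'X_t'\|\le\eta_2:=3Kn^{2K+2}\eta_1\qquad(t=h,h+1).\tag{5}$$

**Fourth step: isolating step $h$.** Since $\lambda_h\Phi_h=I$, we have $X_{h+1}=M_{a'}X_h$ and $X'_{h+1}=M'_{a'}X'_h$. Applying $G'$ to (5) at $t=h$ gives $\|\Lambda X_h-X_h'\|\le n\eta_2$. Together with (5) at $t=h+1$, this yields
$$\|(\mathbb OM_{a'}-\mathbb O'M'_{a'}\Lambda)X_h\|\le2n\eta_2 .$$

If $h=1$, then $X_h=\mu$ and we are done. Otherwise apply $G$ to each of $y_{t_0:h-1}$, shift by $-\sum_{t_0\le i<h}z_i$, and sum over the decoded paths with $s_{h-1}=s$. This operator has norm at most $n^K$, commutes with the operator in parentheses, and sends $X_h$ to $p\,\mathbb T(\cdot\mid s,a)$. Therefore
$$d_{h-1}^\pi(s)\,\|D_{s,a,a'}\|\le2n^{2K+1}\eta_2=6Kn^{6K+4}\eta.\qquad∎$$

### A.4 Proof of Lemma 4

After a linear change of variables, $\Sigma=I$. Write $\nu=\sum_j\nu_j\delta_{m_j}$, and put $\varepsilon=\|\nu\|_{\kappa I}\le1$ and $q^2=2\ln(k/\zeta)$. Let $g$ be a standard Gaussian vector. For complex $v$ with $\operatorname{Re}v>0$, define
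$$f_i(v,g)=\sum_j\nu_j\exp\Big(\frac{\langle g,m_j-m_i\rangle}{\sqrt v}-\frac{\|m_j-m_i\|^2}{2v}\Big).$$
For real $v$, this is the density of $\nu*\mathcal N(0,vI)$ relative to $\mathcal N(m_i,vI)$, evaluated at $m_i+\sqrt v\,g$. So $\mathbb E|f_i(v,g)|=\|\nu\|_{vI}$.

**Localization.** Let
$$\Gamma_i=\{g:\langle g,m_j-m_i\rangle\le q\|m_j-m_i\|\text{ for all }j\}.$$
Then $\Pr(g\notin\Gamma_i)\le ke^{-q^2/2}=\zeta$. Hence $|\nu|*\mathcal N(0,I)$ has mass at most $\zeta$ outside $\bigcup_i(m_i+\Gamma_i)$, and
$$\|\nu\|_I\le\zeta+\sum_i\mathbb E\big[|f_i(1,g)|\mathbf 1_{\Gamma_i}\big].\tag{6}$$
On $\Gamma_i$, maximizing the real part of each exponent over $\|m_j-m_i\|$ gives
$$\ln|f_i(v,g)|\le\frac{q^2(\operatorname{Re}v^{-1/2})^2}{2\operatorname{Re}(1/v)}\le\frac{q^2|v|}{2\operatorname{Re}v}.$$

**Analytic continuation.** For $\operatorname{Re}z>0$, put $v(z)=(z+\sqrt z)/2$. Since $\operatorname{Re}\sqrt z\ge\sqrt{|z|/2}$, we have $|v(z)|/\operatorname{Re}v(z)\le2+2\operatorname{Re}\sqrt z$. Thus
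$$\psi(z)=e^{-q^2(1+\sqrt z)}\,\mathbb E\big[f_i(v(z),g)\,\mathbf 1_{\Gamma_i}\operatorname{sign}f_i(1,g)\big]$$
is analytic and bounded by $1$ on the right half-plane. For real $z\ge2\kappa$ we have $v(z)\ge\kappa$, so $|\psi(z)|\le\varepsilon$.

The function $\omega\mapsto\psi(2\kappa\sin\omega)$ is therefore bounded by $1$ on $0<\operatorname{Re}\omega\le\pi/2$, and by $\varepsilon$ on $\operatorname{Re}\omega=\pi/2$. Hadamard's three-lines theorem bounds it by $\varepsilon^{2\operatorname{Re}\omega/\pi}$. At $\omega=\arcsin\frac1{2\kappa}$ this gives $|\psi(1)|\le\varepsilon^{1/(\pi\kappa)}$.

The $i$-th summand in (6) equals $e^{2q^2}\psi(1)=(k/\zeta)^4\psi(1)$, which proves the lemma. ∎

## B Proofs of Theorems 1 and 2

Stability bounds all moments of order at most four of $x_h$ and $o_h$ by $n^C$, under every policy. We also use the Cauchy–Schwarz bound
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le\sqrt{(\mathbb E_Pf^2+\mathbb E_{P'}f^2)\,\|P-P'\|_1}.\tag{7}$$

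**Lemma 5 (The linear part).** Let $\theta,\theta'\in\mathfrak M(n,\rho)$.

(a) If their parameters differ entrywise by at most $\eta$, then $\|P_\theta^\pi-P_{\theta'}^\pi\|_1\le n^C\eta$ for every $\pi$.

(b) If $\theta'$ is $\eta$-consistent on some policy, then the linear parts differ by at most $n^C\sqrt\eta$.

*Proof.* For (a), couple the two systems step by step. By Pinsker's inequality, Gaussians with covariance spectra in $[1/n,n]$ have $L^1$ distance at most $n^C$ times their parameter distance. So each step fails to couple with probability at most $n^C\eta(1+\mathbb E\|x_h\|)$.

For (b), the fully random policy $\pi\circ1$ has
$$\mathbb Eo_1o_1^\top=W+V,\qquad\mathbb Eo_2o_1^\top=AW,\qquad\mathbb Eo_2u_1^\top=B/d_u .$$
Apply (7) and solve for $W,A,B$. In the setting of Remark 1, also use $\mathbb Eo_3o_1^\top=A^2W$, and solve first for $A=(A^2W)(AW)^{-1}$ and then for $W$ and $V$. ∎

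**Lemma 6 (Transfer).** Let $K=\lceil\sqrt\rho\rceil$, $\zeta\in(0,1)$ and $\eta=(\zeta/n)^{C_1K}$, where $C_1$ is a large constant. Suppose $\theta'$ is $\eta$-consistent on $\pi^0,\dots,\pi^j$. Put $\mathcal K_h=\{s:\max_{i\le j}d_h^{\pi^i}(s)\ge\zeta\}$. Then every policy $\pi$ satisfies
$$\|P_\theta^\pi-P_{\theta'}^\pi\|_1\le\zeta+2n\sum_h\sum_{s\notin\mathcal K_h}d_h^\pi(s).$$

*Proof.* Replace the linear part of $\theta'$ by that of $\theta$. By Lemma 5, every trajectory law changes by at most $n^C\sqrt\eta$, so the new model is $n^C\sqrt\eta$-consistent.

For $s\in\mathcal K_{h-1}$, Lemma 3 gives $\|D_{s,a,a'}\|_{\kappa\Sigma_h}\le n^{CK}\sqrt\eta/\zeta$, with $\kappa\le12K$. Apply Lemma 4 to each of the at most $n^2$ fibers divided by $2n$, with $k=2n$ and accuracy $\zeta'=\zeta/(8n^8)$. For $C_1$ large,
$$\|D_{s,a,a'}\|_{\Sigma_h}\le2n^3\Big[\zeta'+2n\Big(\frac{2n}{\zeta'}\Big)^4\Big(\frac{n^{CK}\sqrt\eta}{\zeta}\Big)^{1/(12\pi K)}\Big]\le\frac{\zeta}{2n^5}.$$
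Also $\|\mathbb O\mu-\mathbb O'\mu'\|_1\le\eta$. Lemma 2 now gives the claim. ∎

**Proof of Theorem 1.** Take $\zeta=n^{-C_2}$ with $C_2$ large, and take $\eta$ as in Lemma 6.

*Number of episodes.* By Lemma 5(a), the class has a finite subset of logarithmic size $n^C\ln(1/\eta)$ that approximates each model to within $\eta/12$ under all policies. We use the minimum-distance estimator [DL01, Chapter 6]. Given $M$ candidate laws and $m$ samples, its $L^1$ error is at most three times that of the best candidate plus $C\sqrt{\ln(2M/\delta')/m}$, with probability $1-\delta'$.

Hence $n^C\eta^{-3}\ln(2/\delta)$ episodes make all estimates in Step 1 accurate with probability $1-\delta/2$. The total reward has second moment at most $n^C$. Median-of-means therefore makes the final value estimates accurate with probability $1-\delta/2$, using $n^C\ln(2/\delta)$ episodes. The total is $n^{O(\sqrt\rho)}\ln(2/\delta)$.

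*Correctness.* Condition on both events. The true model is always kept, and every kept model is $\eta$-consistent on the policies run so far.

There are at most $n^2$ pairs $(h,s)$ and $n^2+1$ rounds. So some $\pi^{j+1}$ adds no element to the sets $\mathcal K_h$. Lemma 6 then gives
$$\big\|P_\theta^{\pi^{j+1}}-P_{\theta^{j+1}}^{\pi^{j+1}}\big\|_1\le3n^3\zeta.$$
By (7), the values of $\pi^{j+1}$ in these two models differ by at most $1/(4n)$. By optimism, $\pi^{j+1}$ is $1/(2n)$-optimal. The final selection loses at most another $1/(2n)$. ∎

**Proof of Theorem 2.** The size condition bounds the noise ratio by $n^2$. Use Lemma 3 with $K=1$, so that $\kappa\le12n^2$.

Now $\Lambda=I$. Let $\tilde D$ be the result of applying $G$ to the first coordinate of $D_{s,a,a'}$. Then $D_{s,a,a'}=\mathbb O\tilde D$, and each fiber of $\tilde D$ has the form
$$\nu=p\delta_z-p'\delta_{z'}=p(\delta_z-\delta_{z'})+(p-p')\delta_{z'} .$$
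We have $|p-p'|\le\|\nu\|_{\kappa\Sigma_h}$. The $L^1$ distance between Gaussians of equal covariance is concave in the Mahalanobis distance between their means, so
$$\|\delta_z-\delta_{z'}\|_{\Sigma_h}\le\sqrt\kappa\,\|\delta_z-\delta_{z'}\|_{\kappa\Sigma_h}.$$
Thus $\|\nu\|_{\Sigma_h}\le3\sqrt\kappa\,\|\nu\|_{\kappa\Sigma_h}$, and
$$\|D_{s,a,a'}\|_{\Sigma_h}\le3n\sqrt\kappa\,\|D_{s,a,a'}\|_{\kappa\Sigma_h}.$$
With this bound in place of Lemma 4, Lemma 6 holds for $\eta=(\zeta/n)^{C_1}$. The rest of the proof of Theorem 1 is unchanged. ∎

## C Proof of Theorem 3

We take $\rho_0$ large, which also makes $n$ large. Put
$$m=\lfloor n^{1/4}\rfloor,\qquad L=\lfloor\sqrt\rho/40\rfloor,\qquad H=L+\lceil\rho\rceil+2.$$
Let $N$ be the least odd integer that is at least $12L\ln m$, and let $\Delta=\rho/\sqrt{LN}$. Then $\rho\le m^{1/4}$, $H\le3\rho$ and $N\le13L\ln m\le m$. Define
$$\operatorname{sc}(t)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm i\omega t}\,d\omega .$$
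This function is real and bounded by $1$ in absolute value. It equals $1$ at $0$ and vanishes at the other even integers.

### C.1 Construction

Let $\mathcal A=\{0,\dots,m-1\}$, and fix a secret $a^\star\in\mathcal A^L$. Each episode draws a fair bit $\beta$.

**Lock steps $i=1,\dots,L+1$.** Set $b_1=f_1=\beta$ and $a_0=0$. For $i\ge2$, draw a fresh fair bit $b_i$ and put
$$f_i=b_i\,\mathbf 1\{a_{i-1}\ne a^\star_{i-1}\}.$$
Draw $k_i\sim\mathrm{Bin}(N,1/2)$ conditioned on $k_i\equiv f_i\pmod2$. The mode is $(i,a_{i-1},\beta,b_i,\lfloor k_i/2\rfloor)$, which determines $k_i$ once $a^\star$ is fixed. The drift is $\Delta k_i$.

**Waiting steps $i=L+2,\dots,H-1$.** The mode is $(i,\beta)$ and the drift is zero.

**Last step.** The mode is $(H,\mathbf 1\{a_{H-1}=\beta\})$, and $y_H$ displays it. This indicator is the only reward.

**Sensor.** For $i<H$, the observation $y_i$ displays $i$, and in lock steps also $a_{i-1}$. Each such step is independently *lit* with probability $1/m$. A lit step also displays $\beta$. A lit lock step further displays $b_i$, a uniform label $\ell_i\in\{0,\dots,N\}$, and a sign $\sigma_i\in\{\pm1\}$ with conditional mean $\operatorname{sc}(k_i-\ell_i)$.

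**Observability.** Lock modes with the same $(i,a,\beta,b)$ have integers of the same parity. Hence
$$m(N+1)\,\sigma\,\mathbf 1\{y\text{ is lit and displays }(i,a,\beta,b)\text{ and }\ell=k\}$$
is an unbiased estimate of the indicator of the mode with these fields and integer $k$. For a waiting mode, use $m$ times the indicator of its lit observation. The last mode is observed directly.

Each $y$ occurs in at most one of these estimates, so $\|G\|_1\le m(N+1)$. Moreover $|\mathcal S|,|\mathcal Y|\le9Hm(N+1)\le m^4$ and $\Delta N\le m$. With the linear part stated in the theorem, the model lies in $\mathfrak M(n,\rho)$.

### C.2 The Optimal Value

Play $a^\star$, so that $\sum_ik_i\equiv\beta\pmod2$. The average $\bar o$ of the $\lceil\rho\rceil$ waiting-step readings equals $\Delta\sum_ik_i$ plus independent centered Gaussian noise. This noise has variance at most $H+\rho\le4\rho$.

Guess $0$ with probability $(1+\cos(\pi\bar o/\Delta))/2$, and guess $1$ otherwise. The value of this policy is at least
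$$\tfrac12+\tfrac12e^{-2\pi^2\rho/\Delta^2}=\tfrac12+\tfrac12e^{-2\pi^2LN/\rho}\ge\tfrac12+\tfrac12m^{-1/4}.\tag{8}$$

### C.3 Indistinguishability

Let $P_0$ be the reference system in which the $k_i$ are unconditioned binomials and everything else is generated by the same rules. It does not depend on $a^\star$. Under $P_0$, the bit $\beta$ is hidden before step $H$ unless some step is lit. So every policy has value at most $1/2+H/m$.

**Lemma 7.** Let $k,k'$ be independent $\mathrm{Bin}(N,1/2)$ variables, and let $g\sim\mathcal N(0,v)$ be independent of them, with $v\ge N$. For $\omega\in[\pi/2,3\pi/2]$,
$$\mathbb E\,\big|\mathbb E[e^{\mathrm i\omega k}\mid k+k',\,k+g]\big|\le e^{-N/12}.$$

*Proof.* Write $k$ and $k'$ as sums of $N$ fair bits, and pair the bits. Reveal each pair sum. Also reveal each bit of $k$ plus independent $\mathcal N(0,v/N)$ noise. This extra information can only increase the left side, which now factorizes over the pairs.

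A pair of equal bits contributes $1$. An unequal pair contributes $\frac12\int|p_0+e^{\mathrm i\omega}p_1|$, where $p_b$ is the density of $\mathcal N(b,v/N)$. Since $\cos\omega\le0$, the integrand is at most $\sqrt2\min(p_0,p_1)+|p_0-p_1|$.

The total variation distance between $p_0$ and $p_1$ is at most $0.4$, so this contribution is at most $0.6/\sqrt2+0.4<0.83$. Each factor is therefore at most $(1+0.83)/2<e^{-1/12}$. ∎

**Lemma 8.** For every policy $\pi$ and uniformly random $a^\star$,
$$\mathbb E_{a^\star}\|P_{a^\star}^\pi-P_0^\pi\|_1\le\tau:=7(2/m)^L.$$

*Proof.* On complete trajectories, the likelihood ratio is $\prod_{i\le L+1}\big(1+(-1)^{k_i+f_i}\big)$. Put $Z_U=\prod_{i\in U}(-1)^{k_i+f_i}$. Let $\mathcal F$ be generated by the observations, $\beta$ and the seed of the policy. Then
$$\|P_{a^\star}^\pi-P_0^\pi\|_1\le\sum_{\emptyset\ne U\subseteq[L+1]}\mathbb E_0\big|\mathbb E_0[Z_U\mid\mathcal F]\big|.$$
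Under $P_0$, actions do not affect the bits, integers, lights, labels, signs or noises. Being functions of earlier observations and the seed, they carry no further information about these variables.

*The full set $U=[L+1]$.* Suppose some step $i\ge2$ is unlit and $a_{i-1}\ne a^\star_{i-1}$. Flipping $b_i$ then flips $Z_U$ and changes nothing in $\mathcal F$, so the conditional expectation vanishes. Since $a^\star$ is independent of the trajectory under $P_0$, the complementary event has average probability at most $(2/m)^L$.

*A proper subset $U$.* All lock steps are lit with probability $m^{-L-1}$. For any other pattern of lights, choose an unlit lock step $i$, and a lock step $j$ such that exactly one of $i,j$ lies in $U$.

Condition further on all bits, all process noises, all $k_l$ with $l\ne i,j$, and $k_i+k_j$. Then $Z_U=\pm(-1)^k$ with a known sign, where $k=k_{\min(i,j)}$. Besides $k_i+k_j$, two sources of information about $k$ remain:

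- The at most $L$ readings $o_l$ with $\min(i,j)<l\le\max(i,j)$. Together they are equivalent to $k+g$, where $g$ is Gaussian with variance at least $\rho^2/(L\Delta^2)=N$.
- The sign $\sigma_j$, if step $j$ is lit. Its likelihood is $\frac12\big(1+\sigma_j\operatorname{sc}(k_j-\ell_j)\big)$.

Summing over the two values of $\sigma_j$ bounds the contribution by
$$\mathbb E\big|\mathbb E[(-1)^k\mid k_i+k_j,\,k+g]\big|+\mathbb E\big|\mathbb E[(-1)^k\operatorname{sc}(k_j-\ell_j)\mid k_i+k_j,\,k+g,\,\ell_j]\big|.$$
Given $k_i+k_j$ and $\ell_j$, the function $(-1)^k\operatorname{sc}(k_j-\ell_j)$ is an average of unimodular multiples of $e^{\mathrm i\omega k}$ with $\omega\in[\pi/2,3\pi/2]$. By Lemma 7, each of the two terms is at most $e^{-N/12}\le m^{-L}$.

So each proper subset contributes at most $3m^{-L}$. There are fewer than $2^{L+1}$ of them, which proves the lemma. ∎

### C.4 Conclusion

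Consider a learner that uses at most $T$ episodes, and draw $a^\star$ uniformly. Couple its run on the true system with a run on $P_0$, episode by episode. By Lemma 8, the two runs differ with probability at most $T\tau$.

If $\hat\pi$ is $1/n$-optimal for $a^\star$, then (8) and the bound on values under $P_0$ give
$$\|P_{a^\star}^{\hat\pi}-P_0^{\hat\pi}\|_1\ge\tfrac12m^{-1/4}-H/m-1/n\ge1/m .$$
In the run on $P_0$, the output $\hat\pi$ is independent of $a^\star$. By Lemma 8 and Markov's inequality, this event then has probability at most $m\tau$.

The average success probability is therefore at most $(T+m)\tau$. Success probability $2/3$ forces
$$T\ge\tfrac2{21}(m/2)^L-m\ge m^{L/2}\ge n^{c_0\sqrt\rho}.\qquad∎$$
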